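# Instance-Optimal Adaptive Online Learning for Matrices and Tensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Adaptive online algorithms for matrix and tensor weights, such as Shampoo, keep one second-order statistic for each mode of the gradient. Many regret bounds are known in terms of these statistics, and none dominates the others. This paper determines the best possible one. We define a quantity $V$ by explicit convex programs in the comparator and the statistics. For every comparator and every value of the statistics, any algorithm that treats rotated data alike can be forced to suffer regret $V/21$. Conversely, one efficient, parameter-free, and kernelizable algorithm has regret $O(k^2\sqrt{\ln T})\,V$, plus a lower order term, on all instances at once. Here $k$ is the order of the tensor and $T$ is the horizon. Already for matrices, every linear preconditioned update loses a polynomial factor. Adding the von Neumann divergence repairs this loss, and no further Bregman divergence is needed at any order.**

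***Index Terms*— Bregman divergence, instance optimality, kernel methods, online learning, second-order information, tensors.**

## I. Introduction

MANY online learning problems have weights that form a matrix or a tensor. Examples include multiclass prediction, collaborative filtering, learning with products of kernels, and the layers of a neural network.

In round $t$, the learner picks $w_t$ in a Euclidean space $\mathcal H$, suffers a convex loss, and observes a subgradient $g_t$ with $\|g_t\|\le1$. Its regret against a comparator $\mathring w$ is at most

$$\mathrm{Regret}_T(\mathring w)=\sum_{t=1}^T\langle g_t,w_t-\mathring w\rangle \tag{1}$$

with equality for linear losses. We work with (1) and place no constraint on the weights.

Gradient descent (GD) [2] uses the same stepsize in every direction. Adaptive algorithms [3]–[5] and their parameter-free versions [6]–[8] shape the step with the matrix $\sum_tg_tg_t^\top$. He *et al.* [1] showed that many adaptive algorithms are instances of one scheme, Follow the Bregman Divergence Leader (FTBDL), and showed how to kernelize them. They closed by asking for algorithms built on other divergences, and for parameter-free algorithms with clear guarantees. Such a unification organizes the known algorithms, but it leaves open whether a better one has been missed.

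This question is pressing for matrices and tensors, where the full matrix is too large and is replaced by one statistic per mode. Shampoo [9] keeps a matrix for each mode, and Adafactor [10] keeps row and column sums. One-sided and row-wise variants are analyzed in [11]–[14]. A separate line of work uses the von Neumann divergence [15]–[17]. Each of these families wins on some instances.

Existing optimality results do not settle the comparison. Mirror descent is nearly optimal for the worst case over a fixed pair of convex sets [18]. On a fixed ball of comparators, the empirical Rademacher complexity is a lower bound on data-dependent guarantees, and it is nearly attained for many norms [19]. Particular full-matrix bounds are ruled out in [7] and [20]. To our knowledge, the best regret for a *given* comparator and *given* matrix or tensor statistics has not been determined.

This paper determines it, up to a factor $O(k^2\sqrt{\ln T})$, for tensors of every order $k$. The contributions are as follows.

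1) We define a benchmark $V$ and prove that it is a lower bound at every comparator and every value of the statistics (Theorem 1). The bound applies to all algorithms that treat rotated data alike. These include all algorithms that access each mode only through inner products [21].
2) We prove that one algorithm attains $V$ on all instances at once (Theorem 2). The main step is a decomposition of the cumulative gradient into $k$ parts, each of which exceeds the statistics in *only one mode*.
3) We show that linear preconditioning, however it is tuned, misses $V$ by a polynomial factor for matrices (Proposition 3).

The algorithm is assembled from known parts: betting driven by an inner learner [22], [23], matrix exponential weights with a second-order correction [16], [17], and the addition of parameter-free learners [24]. What is new is the benchmark and the proof that these parts already achieve everything that can be achieved.

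Section II reviews the algorithms involved. Section III defines the benchmark and states the main results. Section IV compares it with existing bounds, Section V treats kernels, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|\cdot\|_*$ is the trace norm. We write $\|x\|_A^2=\langle x,Ax\rangle$, $[k]=\{1,\dots,k\}$, and $g_{1:t}=g_1+\dots+g_t$. Projectors are orthogonal. Functions of a symmetric matrix, such as $\min(L,a)$, act on its eigenvalues.

## II. Review

### A. Follow the Bregman Divergence Leader

Let $\mathcal F$ be a closed convex set containing the origin, and let $0\prec A_0\preceq A_1\preceq\cdots$. With quadratic divergences centered at the origin, FTBDL responds to loss vectors $h_t$ by

$$v_t=\arg\min_{v\in\mathcal F}\ \tfrac12\|v\|_{A_{t-1}}^2+\theta\langle h_{1:t-1},v\rangle. \tag{2}$$

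For every $v\in\mathcal F$, it satisfies [3, Prop. 2] (see also [1, Prop. 4])

$$\sum_{t=1}^T\langle h_t,v_t-v\rangle\le\frac{\|v\|_{A_T}^2}{2\theta}+\frac\theta2\sum_{t=1}^T\|h_t\|_{A_{t-1}^{-1}}^2. \tag{3}$$

### B. Factored Preconditioners

For matrix gradients, let $L_1=\sum_tg_tg_t^\top$, $L_2=\sum_tg_t^\top g_t$, and $\tau=\sum_t\|g_t\|^2$. A tensor has one such matrix for each of its $k$ modes. The guarantees of GD, Shampoo [9], and one-sided Shampoo [11]–[13] are, respectively,

$$\|\mathring w\|\sqrt\tau,\qquad \|\mathring w\|\prod_{j=1}^k\mathrm{Tr}\big(L_j^{1/(2k)}\big),\qquad \|\mathring w\|_{\rm op}\mathrm{Tr}\big(L_1^{1/2}\big). \tag{4}$$

Here we have favored each algorithm by dropping constants and rank factors, and by replacing diameters with norms of $\mathring w$.

### C. Matrix Exponentiated Gradient

The leader for the von Neumann divergence is the matrix exponentiated gradient (EG) algorithm [15]. Let $\mathring w=\sum_l\sigma_lu_lv_l^\top$ be a singular value decomposition (SVD). The second-order analysis of [16], applied to the symmetric dilation of the gradients with the best stepsize, gives

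$$\Big(\|\mathring w\|_*\sum_l\sigma_l\big(\|u_l\|_{L_1}^2+\|v_l\|_{L_2}^2\big)\Big)^{1/2} \tag{5}$$

up to logarithms. This implies the bound $\|\mathring w\|_*\max_j\|L_j\|_{\rm op}^{1/2}$ of [17].

## III. Optimal Adaptive Online Learning Framework

### A. Factored Statistics

Let

$$\mathcal H=H_0\otimes H_1\otimes\dots\otimes H_k,\qquad d_j=\dim H_j,\qquad D=d_1+\dots+d_k.$$

No statistic is kept for mode $0$, and one may take $d_0=1$. Every other mode is split into orthogonal *blocks*, $H_j=\bigoplus_\beta H_{j\beta}$. A single block gives a full matrix, and blocks of dimension one give a diagonal matrix.

An operator on $H_j$ is *admissible* if it is block diagonal. It acts on $\mathcal H$ through the $j$th factor, so operators on different modes commute.

For $X\in\mathcal H$, let $X_{(j)}$ be its unfolding into a matrix whose rows are indexed by mode $j$. Let $\rho_j(X)$ be the block diagonal part of $X_{(j)}X_{(j)}^\top$. Thus

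$$\mathrm{Tr}(M\rho_j(X))=\langle X,MX\rangle \tag{6}$$

for every admissible symmetric $M$ on $H_j$. The *statistics* of a gradient sequence are

$$L=(L_1,\dots,L_k),\qquad L_j=\sum_{t=1}^T\rho_j(g_t).$$

They are admissible and positive semidefinite, and they have the common trace $\tau$.

A *rotation* $U$ is a product of admissible orthogonal operators $U_j$, $j\in[k]$. It changes the statistics to $U\cdot L=(U_jL_jU_j^\top)_j$. An algorithm is *equivariant* if replacing every $g_t$ by $Ug_t$ replaces every $w_t$ by $Uw_t$.

### B. The Benchmark

Let $L_{i\beta}$ be the restriction of $L_i$ to block $\beta$. For $a\ge0$, let $P_{i\beta}(a)$ project onto the eigenvectors of $L_{i\beta}$ with eigenvalue at most $a$, and put

$$m_{i\beta}(a)=\mathrm{Tr}\min(L_{i\beta},a).$$

For $i\in[k]$, let $\mathcal K_i$ be the set of $S\in\mathcal H$ such that

$$\rho_j(S)\preceq L_j\qquad\text{for all }j\in[k]\setminus\{i\} \tag{7}$$

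$$\|P_{i\beta}(a)S\|^2\le m_{i\beta}(a)\qquad\text{for all }\beta\text{ and all }a\ge0. \tag{8}$$

The benchmark is

$$V(\mathring w,L)=\max_{i\in[k]}\ \max_{S\in\mathcal K_i}\ \langle\mathring w,S\rangle. \tag{9}$$

It is a seminorm in $\mathring w$. Condition (8) needs to be checked only at the eigenvalues, so $V$ is computed by $k$ semidefinite programs.

To interpret (9), think of $S$ as a cumulative gradient that the learner cannot anticipate. A single gradient with a random sign yields any $S$ that obeys (7) in all $k$ modes. Many gradients can do more, because noise from many directions of a mode can pile up in one direction. Condition (8) limits this effect. The theorems below say that it can be exploited in only one mode at a time.

### C. A Lower Bound at Every Instance

**Theorem 1:** Let $\mathring w\in\mathcal H$. Let $L_1,\dots,L_k$ be any admissible positive semidefinite operators with common trace $\tau$, and let $T\ge2\tau+3D^2$. For every algorithm, even one that is given $\mathring w$ and $L$, there are a rotation $U$ and gradients $g_1,\dots,g_T$ of norm at most one whose statistics are exactly $U\cdot L$ and for which

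$$\mathrm{Regret}_T(U\mathring w)\ge\frac{V(\mathring w,L)}{21}. \tag{10}$$

For an equivariant algorithm, one can take $U=I$.

Appendix A contains the proof.

*Remark 1:* The gradients are drawn from a distribution that does not depend on the algorithm, so (10) also bounds the expected regret of randomized algorithms. It remains true if the learner sees $g_t$ up to sign before choosing $w_t$, as in the augmented algorithms of [1, Sec. IV-B]. For $k=2$ and $d_0=1$, all the gradients have rank at most one.

### D. Sum of Quadratic and Entropic Leaders

The algorithm adds the outputs of learners of two kinds.

*1) Quadratic Learner $(i,\beta,a,\theta)$:* This learner works in the subspace of $\mathcal H$ where mode $i$ is restricted to block $\beta$, and it projects the gradients onto that subspace. Let $\mathcal F$ be the ball of radius $1/2$ there, and let $L_{i\beta,t}$ be the statistic after $t$ rounds. The learner computes $v_t$ by (2) with

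$$A_t=I+L_{i\beta,t}/a,\qquad h_t=(1+2\langle g_t,v_t\rangle)g_t. \tag{11}$$

It outputs $\Psi_{t-1}v_t$, where $\Psi_t=\prod_{s\le t}(1-\langle g_s,v_s\rangle)$.

*2) Entropic Learner $(i,\theta)$:* Define

$$\widehat g=\begin{pmatrix}0&g_{(i)}\\ g_{(i)}^\top&0\end{pmatrix},\qquad Z_t=-\sum_{s\le t}\big(\theta\widehat g_s+\theta^2\widehat g_s^{\,2}\big). \tag{12}$$

The matrix $e^{Z_t}$ is the leader for the von Neumann divergence centered at $I$. The learner outputs the tensor whose mode-$i$ unfolding is $2\theta$ times the upper right block of $e^{Z_{t-1}}$.

**Algorithm 1** Sum of Quadratic and Entropic Leaders

> **Input:** $T\ge2$ and $\epsilon>0$. Put $p=\lceil\log_2T\rceil+1$ and $\Theta=\{2^{-1},\dots,2^{-p}\}$.
>
> **Initialize:** all quadratic learners $(i,\beta,a,\theta)$ and entropic learners $(i,\theta)$ with $i\in[k]$ and $\theta,1/a\in\Theta$. Let $J$ be their number.
>
> **for** $t=1,\dots,T$ **do**
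>
> &emsp;Play $w_t=\frac{\epsilon}{JT}\times$ (the sum of the $J$ outputs);
>
> &emsp;Observe $g_t$ and pass it to every learner.
>
> **end for**

### E. Theoretical Properties

Fix a comparator $\mathring w$ and put

$$z=\ln\big(2JT^2(1+\|\mathring w\|/\epsilon)\big),\qquad S=-g_{1:T}.$$

Note that $z\ge\max\{2,\ln(1+T)\}$. The first proposition states what the two kinds of learners enforce.

**Proposition 1:** For Algorithm 1, either $\mathrm{Regret}_T(\mathring w)\le0$, or $\mathrm{Regret}_T(\mathring w)\le\epsilon+\langle\mathring w,S\rangle$ and both of the following hold.

1) For all $i$, $\beta$, and $a\ge1$,
$$\|P_{i\beta}(a)S\|\le20\sqrt{z\,(m_{i\beta}(a)+z)}. \tag{13}$$
2) For all $i\ne j$ and all admissible projectors $P$ on $H_i$ and $P'$ on $H_j$,
$$\|PP'S\|^2\le11z\,\big(\mathrm{Tr}(PL_i)+\mathrm{Tr}(P'L_j)+2z\,\mathrm{Tr}P\big). \tag{14}$$

Appendix B contains the proof. Inequality (14) involves only two modes at a time. The next proposition, proved in Appendix C, shows that such pairwise information controls all the modes together.

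**Proposition 2:** Suppose that $X\in\mathcal H$ satisfies

$$\|PP'X\|^2\le\kappa\,\big(\mathrm{Tr}(PL_i)+\mathrm{Tr}(P'L_j)\big) \tag{15}$$

for all $i\ne j$ and all admissible projectors $P$ on $H_i$ and $P'$ on $H_j$. Then $X=X_1+\dots+X_k$, where

$$\sum_{i\ne j}\rho_j(X_i)\preceq(k-1)\kappa L_j\qquad\text{for every }j\in[k]. \tag{16}$$

For $k=2$ and multiples of the identity $L_1,L_2$, this is essentially Pisier's noncommutative form of a lemma of Varopoulos [25]. Proposition 2 extends it to any number of modes and arbitrary weights.

To state the upper bound, let $\Pi_j$ project onto the eigenvectors of $L_j$ with eigenvalue greater than $z$, and let $\Pi=\Pi_1\cdots\Pi_k$. Define the effective dimension

$$N_z=\sum_{j,\beta}\big(1+m_{j\beta}(z)/z\big)\le2D.$$

**Theorem 2:** For every gradient sequence and every $\mathring w\in\mathcal H$, Algorithm 1 satisfies

$$\mathrm{Regret}_T(\mathring w)\le\epsilon+29k^2\sqrt z\;V(\mathring w,L)+20z\sqrt{N_z}\,\|\mathring w-\Pi\mathring w\|. \tag{17}$$

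Appendix D contains the proof. The last term is $O(\ln T)$ in fixed dimension. It vanishes when the eigenvalues that carry $\mathring w$ all exceed $z$.

**Corollary 1:** Let $B(\mathring w,L)$ be any regret bound that is unchanged by rotations and is guaranteed by some algorithm for a horizon of at least $2\tau+3D^2$. Then $B\ge V/21$. Hence (17) holds with $609k^2\sqrt z\,B(\mathring w,L)$ as its middle term.

*Remark 2:* No algorithm can dispense with the factor $\sqrt{\ln T}$ in front of $V$. Present each $d\times d$ matrix $e_le_l^\top$ exactly $d$ times with random signs, so that $T=d^2$ and $L_1=L_2=dI$. Every comparator $\pm e_le_l^\top$ has $V=\sqrt d$. The expected regret against the best of them is the expected maximum absolute value of $d$ independent random walks of length $d$, which has order $\sqrt{d\ln d}$.

## IV. Unification of Adaptive Algorithms

### A. The Optimal Bound for Each Statistic

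Table I lists the statistics in common use. Theorems 1 and 2 apply to every row.

**TABLE I. Statistics Covered by the Framework**

| Statistic | Example | Structure | $V(\mathring w,L)$ |
|---|---|---|---|
| Scalar | GD [2] | $k=1$, $d_1=1$ | $\lVert\mathring w\rVert\sqrt\tau$ |
| Per coordinate | [3], [4] | $k=1$, $d_0=1$, diagonal | $\sum_l\lvert\mathring w_l\rvert\sqrt{(L_1)_{ll}}$ |
| Full matrix | [3], [5]–[8] | $k=1$, $d_0=1$, one block | maximum of $\langle\mathring w,S\rangle$ under (8) |
| One sided | [11]–[13] | $k=1$, $d_0>1$, one block | maximum of $\langle\mathring w,S\rangle$ under (8) |
| Row and column sums | [10] | $k=2$, diagonal | maximum of $\langle\mathring w,S\rangle$ with squared row and column norms at most the sums |
| Two sided | [9], [16], [17] | $k=2$, one block per mode | (18) |
| Tensor | [9] | $k\ge3$, one block per mode | (9) |

In the rest of this section, $d_0=1$ and each mode has one block.

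*1) Matrices:* Let $V_j$ be the one-sided benchmark for $L_j$. The set $\{S:S^\top S\preceq L_2\}$ has support function $w\mapsto\|wL_2^{1/2}\|_*$. The support function of an intersection is an infimal convolution. Therefore

$$V=\max\Big\{\inf_{\mathring w=x+y}\big(V_1(x)+\|yL_2^{1/2}\|_*\big),\ \inf_{\mathring w=x+y}\big(V_2(x)+\|L_1^{1/2}y\|_*\big)\Big\}. \tag{18}$$

In particular, $V\le\max\{\|L_1^{1/2}\mathring w\|_*,\|\mathring wL_2^{1/2}\|_*\}$.

*2) Tensors:* Let $k\ge2$ and $\mathring w=u_1\otimes\dots\otimes u_k$, with unit factors. For $S\in\mathcal K_i$ and $j\ne i$, condition (7) gives $\langle\mathring w,S\rangle\le\|u_j\|_{L_j}$. Hence

$$V(\mathring w,L)\le\text{the second smallest of }\|u_1\|_{L_1},\dots,\|u_k\|_{L_k}. \tag{19}$$

Equality holds when every $L_j$ is a multiple of the identity. Since $V$ is a seminorm, (19) can be summed over any decomposition of $\mathring w$ into product tensors. Algorithm 1 competes with the best decomposition without computing it.

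*3) Comparison With Earlier Bounds:* By Corollary 1, no valid bound of this kind is ever much smaller than $V$. The earlier bounds can all be much larger on the same instance. Take

$$L_j=\lambda\,\mathrm{diag}(1,\dots,1,d^{-2}),\qquad \mathring w=e_1^{\otimes k}+d\,e_d^{\otimes k}.$$

Then (19) gives $V\le2\sqrt\lambda$. For $k=2$, every expression in (4) and (5) is at least $\sqrt{d\lambda}$. The same is true of the GD and Shampoo bounds for every $k\ge2$.

### B. Cases Where Preconditioning Is Not Enough

Call an algorithm a *linear update* if

$$w_t=-\sum_{s<t}K_{ts}\,g_s$$

where the linear maps $K_{ts}$ may depend on the gradients in any way that is unchanged when gradients change sign. This includes unconstrained GD, the dual averaging and mirror descent forms of AdaGrad, the online Newton step, and Shampoo, all started at the origin. It allows any tuning and any sum of such algorithms.

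**Proposition 3:** Consider $d\times d$ matrices, an even integer $\lambda>d$, and $T=\lambda d$. For every linear update, there are a gradient sequence with $L_1=L_2=\lambda I$ and a comparator $\mathring w$ of rank one and norm one such that

$$\mathrm{Regret}_T(\mathring w)\ge\tfrac12\sqrt{\lambda d}=\tfrac12\sqrt d\;V(\mathring w,L).$$

Appendix E contains the proof. Levy and Duchi [26] proved a related limitation of linear methods on $\ell_1$-type domains.

Together, these results answer the question about other divergences raised in [1], for the statistics considered here. For $k=1$, inequality (14) is vacuous and the quadratic learners suffice. For matrices, linear preconditioning loses a polynomial factor, and the entropic learners recover it. At no order can a further divergence improve the leading term by more than a factor $O(k^2\sqrt z)$.

## V. Kernelization

### A. Kernel Form of the Algorithm

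Suppose each mode has one block. Then $J=k(p+p^2)$, and (17) does not involve the dimensions $d_j$. Each $H_j$ may therefore be the feature space of a kernel.

**Proposition 4:** Suppose each gradient is given as a sum of at most $r$ product tensors. Then $w_{t+1}$ is a linear combination of at most $k(rt)^2$ product tensors formed from the observed factors. The coefficients depend only on inner products within each mode. They are updated with $O(kp^2)$ standard operations on matrices of order at most $2rt$.

*Proof:* List the observed product tensors as $x_s^0\otimes\dots\otimes x_s^k$, and let $G_j$ be the Gram matrix of the vectors $x_s^j$. Fix $i$ and put $y_s=\bigotimes_{j\ne i}x_s^j$. The Gram matrix of the $y_s$ is the entrywise product of the $G_j$ with $j\ne i$. Thus we can write every mode-$i$ unfolding in orthonormal bases of $\mathrm{span}\{x_s^i\}$ and $\mathrm{span}\{y_s\}$.

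The matrix $Z_t$ vanishes off these spans, and so does the upper right block of $e^{Z_t}$. The minimizer in (2) has the form $-\theta(A_t+\nu I)^{-1}h_{1:t}$ for a scalar multiplier $\nu\ge0$, and $A_t$ preserves $\mathrm{span}\{x_s^i\}$. So every learner for mode $i$ can be run in these bases, and its output is a combination of the tensors $x_s^i\otimes y_{s'}$. ∎

### B. Other Topics

With explicit features, Algorithm 1 needs only matrix products, eigendecompositions, and scalar searches for the multipliers $\nu$. For $k\ge3$, however, the matrices in (12) are larger than those kept by Shampoo. This can be avoided at the price of a larger remainder.

For each pair $i<j$, run a separate entropic learner on every $d_i\times d_j$ slice, and let $J$ count these learners. Let $N$ be the largest number of slices for a pair. The proof of (14) applies to each slice. Summing over the slices gives (14) with $2zN\,\mathrm{Tr}P$ as its last term.

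Now define $\Pi$ with the threshold $zN$ in place of $z$. Appendix D then yields (17) with the same middle term and the remainder $20z\sqrt{2ND}\,\|\mathring w-\Pi\mathring w\|$. For a $d\times\dots\times d$ tensor with $n$ entries, this variant costs $O(k^2nd\ln^2T)$ operations per round, compared with $O(knd)$ for Shampoo.

## VI. Conclusion

For every comparator and every value of the factored statistics, the best possible regret is given by the benchmark (9), up to a factor $O(k^2\sqrt{\ln T})$ and a lower order term. A sum of quadratic and entropic leaders attains it without tuning and can be kernelized.

Three questions remain. We have not determined the exact logarithmic factor at each instance, nor the best dependence on $k$. For $k\ge3$, the lower bound uses gradients that need not be product tensors, so a smaller regret may be possible when all gradients are products. Finally, we have not treated constraints on the learner's weights.

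## Appendix

### A. Proof of Theorem 1

Choose $i$ and $S\in\mathcal K_i$ attaining (9). Identify every tensor with its mode-$i$ unfolding.

*Step 1 (Schemes):* A *scheme* consists of nonzero matrices $X_1,\dots,X_N$ and an orthogonal operator $U$ on $H_i$, all depending on signs $\xi_1,\dots,\xi_N$. The matrix $X_s$ may depend only on $\xi_1,\dots,\xi_{s-1}$, and its norm may not depend on the signs. The scheme *produces $Y$ from $E\succeq0$* if, for all signs,

$$\sum_s\xi_sX_s=UY,\qquad \sum_sX_sX_s^\top\preceq UEU^\top,\qquad \sum_sX_s^\top X_s=Y^\top Y. \tag{20}$$

Schemes can be composed. Suppose that scheme $q$ produces $Y_q$ from $E_q$ with operator $U_q$, and that the $Y_q$ have mutually orthogonal column spaces. Suppose also that the operator of every later scheme fixes $Y_q$ and commutes with $E_q$.

Run the schemes in order, multiplying the matrices of scheme $q$ on the left by $\bar U_{q-1}$, where $\bar U_q=U_1\cdots U_q$. Let $U$ be the product of all the operators. Then $\bar U_qY_q=UY_q$ and $\bar U_qE_q\bar U_q^\top=UE_qU^\top$. Hence the composite produces $\sum_qY_q$ from $\sum_qE_q$.

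**Lemma 1:** Let $E\succeq0$ have largest eigenvalue $\Delta>0$. Let $Y=\sum_l\sigma_lu_lv_l^\top$ be an SVD in which $\sigma_l>0$ and $Eu_l=\Delta u_l$ for all $l$.

1) If $\sigma_l^2\le\Delta$ for all $l$, then some scheme produces $Y$ from $E$. Its operator commutes with $E$ and fixes every vector orthogonal to all the $u_l$.
2) If $\sigma_l^2>\Delta$ for all $l$ and $4\|Y\|^2\le\mathrm{Tr}E$, then some scheme produces $Y$ from $E$.

In both cases, the operator fixes $\ker E$, and the scheme uses at most $\mathrm{rank}\,E$ matrices, each of rank one.

*Proof:* For part 1, take $X_l=\sigma_lu_lv_l^\top$. Let $Uu_l=\xi_lu_l$, and let $U$ be the identity on the orthogonal complement.

For part 2, extend the $u_l$ to an orthonormal eigenbasis of the range of $E$. Call the added vectors $f_r$ and their eigenvalues $\mu_r\le\Delta$. Since $\Delta<\sigma_l^2$,

$$\sum_r\mu_r\ge\mathrm{Tr}E-\|Y\|^2\ge3\|Y\|^2.$$

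We can therefore pick greedily disjoint index sets $I_l$ with $2\sigma_l^2\le\sum_{r\in I_l}\mu_r\le3\sigma_l^2$. Put

$$F_l=\sum_{r\in I_l}\mu_rf_rf_r^\top,\qquad \alpha_l^2=\sigma_l^2/\mathrm{Tr}F_l\le\tfrac12,\qquad X_r=\alpha_l\sqrt{\mu_r}\,f_rv_l^\top\quad(r\in I_l).$$

Summing over $I_l$ gives $\sum X_r^\top X_r=\sigma_l^2v_lv_l^\top$ and $\sum X_rX_r^\top=\alpha_l^2F_l$. It also gives $\sum\xi_rX_r=\sigma_ly_lv_l^\top$, where $y_l$ is a unit vector in the span of these $f_r$.

Let $\mathcal E_l=\mathrm{span}(u_l,\{f_r\}_{r\in I_l})$. Let $Q$ project onto the orthogonal complement of $y_l$ in $\mathcal E_l$, which has dimension $|I_l|$. Then

$$\tfrac12F_l\preceq\Delta y_ly_l^\top+QF_lQ.$$

By Cauchy interlacing [27], the ordered eigenvalues of $QF_lQ$ on the range of $Q$ are at most the corresponding ordered $\mu_r$. On $\mathcal E_l$, let $U$ send $u_l$ to $y_l$ and the $f_r$ to the corresponding eigenvectors of $QF_lQ$. This gives

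$$\alpha_l^2F_l\preceq U(\Delta u_lu_l^\top+F_l)U^\top.$$

Let $U$ be the identity on the complement of all the $\mathcal E_l$. Summing over $l$ proves (20). ∎

*Step 2 (Layers):* Fix a block $\beta$, and write $\Lambda=L_{i\beta}$ and $m=m_{i\beta}$. By (8) with $a=0$, the matrix $S$ has no component in $\ker\Lambda$. We may thus assume $\Lambda\ne0$.

The function $m$ is continuous and strictly increasing on $[0,\|\Lambda\|_{\rm op}]$. Define $a_0>a_1>\cdots$ in this interval by $m(a_q)=2^{-q}\mathrm{Tr}\Lambda$. Let $R_q$ project onto the eigenvectors of $\Lambda$ with eigenvalue in $(a_{q+1},a_q]$, and put

$$Y_q=\tfrac16R_qS,\qquad E_q=\min(\Lambda,a_{q+1})-\min(\Lambda,a_{q+2}).$$

Then $\sum_qE_q\preceq\Lambda$, and the columns of $Y_q$ lie in the top eigenspace of $E_q$. By (8),

$$4\|Y_q\|^2\le\tfrac19\,2^{-q}\mathrm{Tr}\Lambda\le\mathrm{Tr}(E_q/2).$$

Split the SVD of $Y_q$ according to whether a squared singular value exceeds $\|E_q/2\|_{\rm op}$. Apply part 2 of Lemma 1 to the large terms, and then part 1 to the small terms, each time with $E_q/2$. The composition rule gives a scheme that produces $Y_q$ from $E_q$ and whose operator fixes $\ker E_q$.

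Now let $q'\le q-2$. The operator for layer $q'$ moves only vectors in the span of the eigenvectors with eigenvalue above $a_{q'+2}\ge a_q$. This span is orthogonal to the columns of $Y_q$, and $E_q$ is a multiple of the identity on it. So the nonzero layers of one parity can be composed in decreasing order of $q$. Schemes in different blocks can also be composed.

Over all blocks, the layers of the two parities sum to $S/6$. Keep the parity whose sum $Y$ has the larger inner product with $\mathring w$. We obtain a scheme that produces $Y$ from $L_i$, with

$$\langle\mathring w,Y\rangle\ge V/12,\qquad Y^\top Y\preceq S^\top S. \tag{21}$$

Its operator $U$ is admissible, and the columns of each $X_s$ lie in one block. There are at most $d_i$ nonzero layers, so it uses at most $2d_i^2$ matrices.

*Step 3 (Gradients):* To play $X_s$, draw $n_s=\lceil\|X_s\|^2\rceil$ independent fair signs $\omega$. Let $\gamma_s$ be the expected absolute value of their sum. The sum has second moment $n_s$ and fourth moment at most $3n_s^2$, so Hölder's inequality gives $\gamma_s\ge\sqrt{n_s/3}$. Present the $n_s$ gradients

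$$g=-\frac{\omega X_s}{\sqrt3\,\gamma_s}.$$

Each has norm at most one. Let $\xi_s$ be the sign of the sum of the $\omega$, with ties broken by a fair coin. The absolute values of these sums are independent of $\xi$. Therefore

$$\mathbb E\Big[-\sum_tg_t\ \Big|\ \xi\Big]=\frac1{\sqrt3}\sum_s\xi_sX_s=\frac{UY}{\sqrt3}. \tag{22}$$

The statistic accumulated in mode $j$ is at most $\sum_s\rho_j(X_s)$. For $j=i$, this is at most $UL_iU^\top$ by (20). For $j\ne i$ and admissible $M\succeq0$ on $H_j$, relations (20), (21), and (7) give

$$\sum_s\langle X_s,MX_s\rangle=\langle Y,MY\rangle\le\langle S,MS\rangle\le\mathrm{Tr}(ML_j).$$

By (6), the accumulated statistics are thus dominated by $U\cdot L$.

*Step 4 (Exact Statistics):* The remaining deficits in the $k$ modes are admissible and positive semidefinite, and they have equal traces. While they are nonzero, pick in each mode a unit eigenvector $y_j$ of the deficit that lies in one block and has a positive eigenvalue. Let $\mu$ be the smallest of these $k$ eigenvalues, and let $y_0\in H_0$ be a unit vector. Present the tensor

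$$\sqrt{\mu/\lceil\mu\rceil}\;y_0\otimes\dots\otimes y_k$$

$\lceil\mu\rceil$ times, with fresh fair signs. Each such step lowers the rank of a deficit. After at most $D$ steps, the statistics equal $U\cdot L$.

Since $\|Y\|^2\le\|S\|^2\le\tau$, at most $(\tau+2d_i^2)+(\tau+D)\le T$ rounds have been used. Fill the rest with zero gradients.

Every gradient carries a fresh fair sign, so the learner's expected loss is zero. The gradients of Step 4 do not change (22). Hence

$$\mathbb E\,\mathrm{Regret}_T(U\mathring w)=\frac{\langle\mathring w,Y\rangle}{\sqrt3}\ge\frac{V}{12\sqrt3}\ge\frac V{21}$$

and some outcome satisfies (10). For an equivariant algorithm, apply $U^\top$ to that outcome. ∎

### B. Proof of Proposition 1

The *gain* of a learner with outputs $o_t$ is $-\sum_t\langle g_t,o_t\rangle$. We assign each learner a score $\zeta$ such that its gain is at least $e^\zeta/2-T$.

A quadratic learner gains exactly $\Psi_T-1$, so we take $\zeta=\ln\Psi_T$.

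For an entropic learner, take $\zeta=\lambda_{\max}(Z_T)$. The Golden–Thompson inequality [27] states that $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}(e^Ae^B)$ for symmetric $A,B$. Together with $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, it gives

$$\mathrm{Tr}\,e^{Z_t}\le\mathrm{Tr}\big(e^{Z_{t-1}}(I-\theta\widehat g_t)\big)=\mathrm{Tr}\,e^{Z_{t-1}}-\langle g_t,o_t\rangle.$$

So the gain is at least $\mathrm{Tr}(e^{Z_T}-I)$. As in [28], apply $e^x-1\ge x$ to all eigenvalues but the largest. Since $\mathrm{Tr}Z_T=-2\theta^2\tau\ge-T/2$, the gain is at least

$$e^\zeta-1-\zeta-T/2\ge e^\zeta/2-T.$$

It follows that Algorithm 1 gains at least $\epsilon e^{\max\zeta}/(2JT)-\epsilon$. Its regret is $\langle\mathring w,S\rangle$ minus its gain, and so is at most $\epsilon+\langle\mathring w,S\rangle$. If some score exceeds $z$, the gain is at least $T\|\mathring w\|$ and the regret is nonpositive. Assume from now on that all scores are at most $z$.

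*Proof of (13):* All eigenvalues are at most $T$, so we may assume $1\le a\le T$. Write $P=P_{i\beta}(a)$, $m=m_{i\beta}(a)$, and $\bar m=\max\{m,2\}\le T$. Consider a quadratic learner $(i,\beta,a',\theta)$ with

$$a\le a'\le2a,\qquad \frac1{2\bar m}\le\theta\le\frac1{\bar m}.$$

On its subspace, $h_t$ is the gradient at $v_t$ of the convex function $v\mapsto\langle g_t,v\rangle+\langle g_t,v\rangle^2$. The scalar factor in $h_t$ lies in $[0,2]$. By $\ln(1-x)\ge-x-x^2$ and (3), every $v\in\mathcal F$ satisfies

$$z\ge\ln\Psi_T\ge\langle v,S\rangle-\sum_t\langle g_t,v\rangle^2-\frac{\|v\|_{A_T}^2}{2\theta}-2\theta Q \tag{23}$$

where $Q=\sum_t\|g_t\|_{A_{t-1}^{-1}}^2$, with the gradients projected onto that subspace.

View $A_t$ as an operator on $H_{i\beta}$. We have $A_t\preceq2A_{t-1}$, so the concavity of $\ln\det$ gives

$$Q\le2a'\sum_t\mathrm{Tr}\big(A_t^{-1}(A_t-A_{t-1})\big)\le2a'\ln\det A_T.$$

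For $0\le\lambda\le T$, we have $a'\ln(1+\lambda/a')\le z\min(\lambda,a')\le2z\min(\lambda,a)$. Hence $Q\le4zm$.

If $PS\ne0$, choose $v=rPS/\|PS\|$ with $r=\frac12\sqrt{z/(m+z)}$. Then

$$\sum_t\langle g_t,v\rangle^2\le r^2\,\mathrm{Tr}(PL_i)\le r^2m,\qquad \|v\|_{A_T}^2\le2r^2.$$

Substituting in (23) gives $r\|PS\|\le9z+3r^2(m+z)<10z$, which is (13).

*Proof of (14):* Put $\Lambda=\sum_t(g_t)_{(i)}(g_t)_{(i)}^\top$ and $\Gamma=\sum_t(g_t)_{(i)}^\top(g_t)_{(i)}$. For unit vectors $u$ and $v$, let

$$x=u^\top S_{(i)}v,\qquad y=\tfrac12\big(\|u\|_\Lambda^2+\|v\|_\Gamma^2\big)\le T.$$

Testing $Z_T\preceq zI$ on the vector $(u,v)/\sqrt2$ gives $x\le z/\theta+\theta y$ for every $\theta\in\Theta$. Some $\theta\in\Theta$ lies between $\frac14$ and $\frac12$ times $\sqrt{z/(y+z)}$. Therefore $x\le4.5\sqrt{z(y+z)}$. When $x\ge0$, this implies

$$x^2\le11z\big(\|u\|_\Lambda^2+\|v\|_\Gamma^2+2z\big). \tag{24}$$

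Take an SVD $(PP'S)_{(i)}=\sum_l\sigma_lu_lv_l^\top$ with $\sigma_l>0$. The $u_l$ are orthonormal in the range of $P$. The $v_l$ are orthonormal in the range of $P'$, acting on the product of the other modes. Moreover, $\sigma_l=u_l^\top S_{(i)}v_l$. By (6),

$$\sum_l\|u_l\|_\Lambda^2\le\sum_t\|Pg_t\|^2=\mathrm{Tr}(PL_i),\qquad \sum_l\|v_l\|_\Gamma^2\le\sum_t\|P'g_t\|^2=\mathrm{Tr}(P'L_j).$$

There are at most $\mathrm{Tr}P$ terms, so summing (24) over $l$ proves (14). ∎

### C. Proof of Proposition 2

The case $k=1$ is trivial, so let $k\ge2$. Let $\mathcal C$ be the set of tuples $(C_1,\dots,C_k)$ of admissible symmetric operators such that some decomposition $X=\sum_iX_i$ satisfies

$$\sum_{i\ne j}\rho_j(X_i)\preceq C_j\qquad\text{for all }j.$$

This set is convex, because each $\rho_j$ is convex in the semidefinite order. It is closed, because $\|X_i\|^2\le\mathrm{Tr}\,C_j$ for $j\ne i$.

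Suppose that the tuple $((k-1)\kappa L_j)_j$ is not in $\mathcal C$. Then some tuple $(M_j)_j$ of admissible symmetric operators separates it strictly from $\mathcal C$. Each $M_j$ is positive semidefinite, because $\mathcal C$ is closed under adding positive semidefinite tuples. By (6), every decomposition of $X$ then satisfies

$$\sum_j\sum_{i\ne j}\langle X_i,M_jX_i\rangle>(k-1)\kappa\sum_j\mathrm{Tr}(M_jL_j). \tag{25}$$

The $M_j$ act on different modes, so they have a common orthonormal eigenbasis $(e_\alpha)$ in $\mathcal H$. Write $M_je_\alpha=\mu_j(\alpha)e_\alpha$ and $X=\sum_\alpha x_\alpha e_\alpha$. Assign the term $x_\alpha e_\alpha$ to $X_i$, where $i$ is the first index that maximizes $\mu_i(\alpha)$. For this decomposition, the left-hand side of (25) is

$$\sum_\alpha x_\alpha^2\Big(\sum_j\mu_j(\alpha)-\max_j\mu_j(\alpha)\Big)\le\sum_{i<j}\sum_\alpha x_\alpha^2\min\{\mu_i(\alpha),\mu_j(\alpha)\}.$$

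Let $Q_j(s)$ project onto the eigenvectors of $M_j$ with eigenvalue greater than $s$. It is admissible, and $\int_0^\infty Q_j(s)\,ds=M_j$. By (15), the last expression equals

$$\sum_{i<j}\int_0^\infty\|Q_i(s)Q_j(s)X\|^2ds\le\kappa\sum_{i<j}\big(\mathrm{Tr}(M_iL_i)+\mathrm{Tr}(M_jL_j)\big)=(k-1)\kappa\sum_j\mathrm{Tr}(M_jL_j).$$

This contradicts (25). ∎

### D. Proof of Theorem 2

We may assume the second alternative of Proposition 1. It remains to bound $\langle\mathring w,S\rangle$. Put $X=\Pi S$.

If the range of $P$ lies in that of $\Pi_i$, then $z\,\mathrm{Tr}P\le\mathrm{Tr}(PL_i)$. So after each $H_j$ is replaced by the range of $\Pi_j$, inequality (14) shows that $X$ satisfies (15) with $\kappa=33z$. Proposition 2 gives $X=\sum_iX_i$ with $\Pi X_i=X_i$ and

$$\sum_{l\ne j}\rho_j(X_l)\preceq33(k-1)zL_j\qquad\text{for all }j. \tag{26}$$

We claim that $X_i\in29k\sqrt z\,\mathcal K_i$. The scaled form of (7) follows from (26).

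For (8), write $P=P_{i\beta}(a)$ and $m=m_{i\beta}(a)$. If $P\Pi_i=0$, then $PX_i=0$. Otherwise, $L_{i\beta}$ has an eigenvalue in $(z,a]$, so $m\ge z$. Then (13) gives

$$\|PX\|\le\|PS\|\le29\sqrt{zm}.$$

The other parts are controlled in mode $i$ by (26). Since $\mathrm{Tr}(PL_i)\le m$,

$$\Big\|P\sum_{l\ne i}X_l\Big\|^2\le(k-1)\sum_{l\ne i}\|PX_l\|^2\le33(k-1)^2zm.$$

Thus $\|PX_i\|\le(29+6(k-1))\sqrt{zm}\le29k\sqrt{zm}$, which proves the claim. Summing over $i$ gives

$$\langle\mathring w,\Pi S\rangle\le29k^2\sqrt z\;V(\mathring w,L).$$

Finally, $I-\Pi\preceq\sum_j(I-\Pi_j)=\sum_{j,\beta}P_{j\beta}(z)$. Applying (13) with $a=z$ yields $\|S-\Pi S\|^2\le400z^2N_z$. Therefore

$$\langle\mathring w,S-\Pi S\rangle\le20z\sqrt{N_z}\,\|\mathring w-\Pi\mathring w\|.$$

Adding the two estimates proves (17). ∎

### E. Proof of Proposition 3

Divide the rounds into $d$ groups of $\lambda$ rounds. In group $l$, let $g_t=-\xi_te_le_l^\top$ with $\xi_t=\pm1$. Then $L_1=L_2=\lambda I$. The loss of a linear update has the form $\sum_{s<t}c_{ts}\xi_s\xi_t$, with coefficients that do not depend on the signs.

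Draw the signs by one of the following two rules, each with probability $1/2$.

1) Independently in each group, choose a uniformly random sign vector with sum zero. Put $\mathring w=e_1e_1^\top$.
2) Choose $l$ uniformly. Draw independent signs with mean $\mu=\sqrt{d/(\lambda-1)}$ in group $l$ and mean zero elsewhere. Put $\mathring w=e_le_l^\top$.

Signs in different groups are uncorrelated under both rules. For two distinct rounds in the same group, $\mathbb E\,\xi_s\xi_t$ equals $-1/(\lambda-1)$ under the first rule and $\mu^2/d=1/(\lambda-1)$ under the second. The learner's expected loss is therefore zero. Its expected regret is $\lambda\mu/2\ge\frac12\sqrt{\lambda d}$, while $V(\mathring w,L)=\sqrt\lambda$ for every comparator used. ∎
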